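# Balanced Panther: Top-k Similarity Search with a Near-Optimal Number of Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Path similarity scores two vertices by the probability that a random walk of $T$ steps visits both. The Panther algorithm of Zhang et al. estimates all these scores to additive error $\varepsilon$ from $O(\varepsilon^{-2}\log T)$ independent paths. The recently proved Beck–Fiala conjecture implies that $O(T/\varepsilon)$ well-chosen paths suffice. We reduce the sample size to $\tilde O(\sqrt T/\varepsilon)$, where the hidden logarithms do not involve the size of the network. The paths are generated in polynomial time, each is an exact random walk, and the estimator is unchanged.

We also prove that any choice of paths needs $\Omega(\min\{\varepsilon^{-2},\sqrt T/\varepsilon\})$ of them in the worst case. This determines the optimal sample size up to logarithmic factors.

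**Keywords:** Vertex similarity; Random path; Discrepancy

## 1. Introduction

A similarity index for a large network must be small, yet accurate for every pair of vertices. Zhang et al. [17, 18] proposed an index, Panther, that stores $R$ random walks of length $T$ and scores a pair by the fraction of walks containing it. Their main theorem, proved by bounding a VC dimension, is that

$$R=O\big(\varepsilon^{-2}(\log T+\log(1/\delta))\big)$$

walks give error at most $\varepsilon$ on all pairs with probability $1-\delta$. The bound does not grow with the network. The useful values of $\varepsilon$ do shrink with it, however, and the recommended choice $\varepsilon=|E|^{-1/2}$ leads to $\Theta(|E|\log T)$ walks.

Two obstacles stand in the way of a smaller index. The first is independence. Even on a network of two disjoint edges, the estimate is a binomial proportion and needs $\Omega(\varepsilon^{-2})$ walks. Discrepancy theory removes this obstacle. A path contains $t=O(T^2)$ pairs, so the Beck–Fiala bound $O(\sqrt t)$, proved in 2026 by Guo, Fang and Lu [8], combines with repeated halving [12] to give an index of $O(T/\varepsilon)$ paths. This is the best bound that we can derive from the literature for small $\varepsilon$. The second obstacle is that this argument treats a path as an arbitrary set of $T+1$ vertices, and the bound $O(\sqrt t)$ is tight for general set systems.

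We go further by using the Markov property. We prove that

$$R=\frac{\sqrt T}{\varepsilon}\,\log^{O(1)}\frac{8T}{\varepsilon\delta}$$

dependent walks suffice (Theorem 1). At $\varepsilon=|E|^{-1/2}$ this is $\tilde O(\sqrt{T|E|})$. The result also covers directed networks. A matching lower bound (Theorem 2) shows that independent sampling is near-optimal for $\varepsilon\ge T^{-1/2}$, and that our method is near-optimal for all smaller $\varepsilon$.

The idea is to reveal each walk from coarse to fine. When the unrevealed pieces have length about $L$, there are about $T/L$ of them. Refining one piece affects about $L$ vertices in the first coordinate of a pair. In the second coordinate, the effect is a function of squared norm $\tilde O(T/L)$ in a suitable Dirichlet space. Every scale therefore contributes variance $\tilde O(T)$, in place of the $T^2$ given by counting pairs. A Gaussian coupling then makes the errors of successive walks telescope.

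**Organization.** Section 2 states the problem. Section 3 describes the sampler and proves its guarantee. Section 4 gives the lower bound. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Problem Formulation

**Definition 1 (Path similarity [17]).** Let $G=(V,E,W)$ be a weighted network, directed or not, in which every vertex has an outgoing edge. A *random path* $p=(p_0,\dots,p_T)$, $T\ge1$, starts at a uniform vertex and at each step follows an edge with probability proportional to its weight. The similarity of $u$ and $v$, which may be equal, is
$$S(u,v)=\Pr[u\in p\text{ and }v\in p].$$

For a list of $R$ paths, let $P_{u,v}$ be the sublist of paths that contain both $u$ and $v$.

**Problem 1 (Path index).** Given $G,T,\varepsilon,\delta$, generate as few paths as possible so that, with probability at least $1-\delta$,
$$\big|\,|P_{u,v}|/R-S(u,v)\big|\le\varepsilon\qquad\text{for all }u,v\in V.$$

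A solution answers all top-$k$ queries at once: every vertex returned has true similarity at least the $k$-th largest one minus $2\varepsilon$.

## 3. Balanced Panther: Similarity Search Using Coupled Paths

Fix $R\ge1$ and $\delta\in(0,1)$, and put $\Lambda=\ln(8RT/\delta)>2$. All implied constants are absolute. The symbol $\preceq$ denotes the positive semidefinite order.

### 3.1 Balanced Path Sampling

**Reduced Walk.** We first remove the dependence on the network size. Call $v$ *heavy* if $S(v,v)\ge1/R$, and *light* otherwise. Since $\sum_vS(v,v)\le T+1$, the set $H$ of heavy vertices has at most $(T+1)R$ elements. The light vertices can be packed greedily into at most $(T+1)R+1$ *buckets* $B$, each with $\sum_{v\in B}S(v,v)\le2/R$.

Put $Y_t=(v,r)$ if the last visit of $p$ to $H$ up to time $t$ was to $v$, at time $t-r$. Put $Y_t=(*,t)$ if there was no such visit. By the Markov property at time $t-r$, the sequence $Y$ is a time-homogeneous Markov chain on
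$$\Omega=(H\cup\{*\})\times\{0,\dots,T\},\qquad N:=|\Omega|=e^{O(\Lambda)}.$$
Let $K_0$ be its transition matrix, with unused rows filled in arbitrarily. We identify $v\in H$ with $(v,0)$. The vector to be balanced is $Z=(X,\chi)$, where
$$X(u,v)=\mathbf 1[Y\text{ visits neither }u\text{ nor }v]\quad(u,v\in\Omega),\qquad \chi(B)=\Pr[p\text{ meets }B\mid Y].$$

**Coarse-to-Fine Exposure.** Let $J=\lceil\log_2T\rceil+1$, so that $2T\le2^J<4T$. Give *height* $J$ to time $0$ and to the final time $\tau=T$. Give each other time an independent height $j\in\{0,\dots,J-1\}$, with probability proportional to $2^{-j}$. Let $\mathbb P$ be the law of $Y$ together with the heights. The times of height at least $j$ cut the walk into $n_j$ pieces, called *$j$-pieces*.

We reveal the walk through a list of states separated by *gaps*. A gap of *level* $j$ records that all times in its interior have height below $j$. The times of the listed states are not revealed.

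- Step 1 reveals $Y_0$ and $Y_\tau$, separated by a gap of level $J$.
- Stages $j=J-1,\dots,0$ follow. A step of stage $j$ takes the leftmost gap of level $j+1$ and looks for its first interior time of height $j$. If there is none, the level of the gap drops to $j$. Otherwise the state at that time is inserted, with a gap of level $j$ on its left and a gap of level $j+1$ on its right.

Stage $j$ has $n_j$ steps, and the final transcript determines the walk and its heights. We add idle steps so that under $\mathbb P$ there are exactly $n=1+JT$ steps. Let $\mathcal F_k$ be the information after step $k$.

**Fair Signs.** Each step has at most $N^2$ outcomes. We generate its outcome from a uniform number in $[0,1]$ by inverting the conditional distribution function. We reveal the first $b$ binary digits of that number one at a time, as fair signs, and then reveal the remainder. Choose $b=O(\Lambda)$ with $nN^22^{-b}\le e^{-\Lambda}$.

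Let $(\mathcal G_i)$ be this finer filtration. For a random vector $Z'$, define
$$\nabla_iZ'=\mathbb E_{\mathbb P}[Z'\mid\mathcal G_i]-\mathbb E_{\mathbb P}[Z'\mid\mathcal G_{i-1}],\qquad [Z']=\sum_i(\nabla_iZ')(\nabla_iZ')^\top .$$
When a sign $\xi_i$ is revealed, $\nabla_iZ=\xi_id_i$, where $d_i$ is determined by earlier signs and remainders. When a remainder is revealed, $\nabla_iZ=0$ unless the current dyadic interval contains a breakpoint between two outcomes. Hence
$$Z-\mathbb E_{\mathbb P}Z=\sum_i\xi_id_i\quad\text{with probability at least }1-e^{-\Lambda}.\tag{1}$$

> **Algorithm 1: Balanced Panther**
> 1. Compute the reduced walk and the matrix $\Sigma^*$ defined after Lemma 6.
> 2. Generate $R$ coupled copies of the signs and remainders by Lemma 1, with the vectors $d_i$ of (1) and the matrix $\Sigma^*$. They determine reduced walks $Y^{(1)},\dots,Y^{(R)}$.
> 3. Independently for each $r$, draw a path from the law of $p$ given $Y=Y^{(r)}$.
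> 4. Return these paths and the estimates $|P_{u,v}|/R$.

### 3.2 Theoretical Analysis

**Preliminaries.** Call a nonnegative random variable $U$ *tame* if $\|U\|_r\le r^{O(1)}$ for all $r\ge\Lambda$. We use three facts.

- **(T1)** Constants of size $\Lambda^{O(1)}$ are tame, and so is any $U\geq0$ with $\mathbb Ee^U\le e^{O(\Lambda)}$. Tameness is preserved by products of two variables, sums of $\Lambda^{O(1)}$ variables, maxima of $e^{O(\Lambda)}$ variables, and changes of measure with density at most $e^{O(\Lambda)}$. A tame variable is at most $\Lambda^{O(1)}$ with probability at least $1-e^{-\Lambda}$. These statements follow from the inequalities of Hölder, Minkowski and Markov.
- **(T2)** For any filtration $(\mathcal H_i)$, any nonnegative $U_i$, adapted or not, and $r\ge1$, we have $\|\sum_i\mathbb E[U_i\mid\mathcal H_i]\|_r\le r\|\sum_iU_i\|_r$. This is the dual form of Doob's maximal inequality [5].
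- **(T3)** A Hilbert-space-valued martingale with increments $\nabla_i$ and final value $M$ satisfies $\|(\sum_i|\nabla_i|^2)^{1/2}\|_r\le(r-1)\|M\|_r$ for $r\ge2$ [4].

The first lemma reduces the problem to bounding $[Z]$. It combines an observation of Maurey (see [7]) with the Gaussian fixed point walks of [10, 1].

**Lemma 1.** *Let $\xi_1,\dots,\xi_{n'}$ be independent fair signs, let $\omega$ be independent of them, and let $d_i=d_i(\xi_1,\dots,\xi_{i-1},\omega)$ be vectors. Suppose that $\Sigma^*\succ0$ and that $\sum_id_id_i^\top\preceq\Sigma^*$ with probability at least $1-\eta$. For every integer $\ell\ge1$, one can generate $R$ dependent copies of $(\xi,\omega)$ and vectors $\Phi_0,\dots,\Phi_R$, each with law $\mathcal N(0,(\ell+1)\Sigma^*)$, with the following property. With probability at least $1-R(\eta+n'2^{-\ell})$, for every $r$ the sum $\sum_i\xi_id_i$ of copy $r$ equals $\Phi_r-\Phi_{r-1}$.*

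*Proof.* Replace $d_i$ by $0$ from the first index at which $\sum_{i'\le i}d_{i'}d_{i'}^\top\preceq\Sigma^*$ fails. This changes something with probability at most $\eta$.

Draw $\Phi_0$. To produce copy $r$, draw a fresh $\omega$, and set $\Phi=\Phi_{r-1}$ and $C=(\ell+1)\Sigma^*$. The signs are chosen in order. One *attempt* at $\xi_i$, with $d=d_i$, has two parts.

1. Draw a fresh $\gamma\sim\mathcal N(0,1)$ and put $g=d^\top C^{-1}\Phi+(1-d^\top C^{-1}d)^{1/2}\gamma$. Update $\Phi\leftarrow\Phi-gd$ and $C\leftarrow C-dd^\top$.
2. Propose a fair sign $\sigma$ and accept it with probability $\min\{1,\varphi(g+\sigma)/\varphi(g)\}$, where $\varphi$ is the standard normal density. On acceptance put $\xi_i=\sigma$ and $g'=g+\sigma$. Otherwise put $g'=g$.

After $\ell$ rejections, choose $\xi_i$ by a fair coin. Each $d_i$ is used at most $\ell$ times, so $C\succeq\Sigma^*$ throughout and the square root is real. At the end, put $\Phi_r=\Phi+\sum g'd$, summed over all attempts.

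Let the *history* consist of $\omega$ and all values of $g$, proposals, decisions and signs so far in the current copy. We claim that $\Phi\sim\mathcal N(0,C)$ given the history. If this holds before an attempt, then $(\Phi,g)$ is conditionally Gaussian, with $g\sim\mathcal N(0,1)$ and $\operatorname{Cov}(\Phi,g)=d$. So $\Phi-gd$ is independent of $g$ and has covariance $C-dd^\top$. This proves the claim.

Part 2 is a Metropolis step, so $g'\sim\mathcal N(0,1)$ given the earlier history. Either proposal is accepted with probability $2\Pr[\gamma>1/2]>1/2$. Hence the signs are fair, independent, and independent of $\omega$.

For each vector $\theta$, the process $\exp(\mathrm i\sum g'\langle\theta,d\rangle-\frac12\theta^\top C\theta)$ is a martingale along the attempts. Its final value is the conditional mean of $e^{\mathrm i\langle\theta,\Phi_r\rangle}$ given the history. Therefore $\Phi_r\sim\mathcal N(0,(\ell+1)\Sigma^*)$, and the next copy can start.

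Finally, $\Phi_r-\Phi_{r-1}=\sum(g'-g)d$. This equals $\sum_i\xi_id_i$ unless some sign was rejected $\ell$ times. ∎

**Reference Law.** The fixed length $T$ makes the gaps dependent. We therefore compare $\mathbb P$ with a law under which they are independent. Put
$$K=\Big(1-\frac1{2T}\Big)K_0+\zeta\mathbf 1\mathbf 1^\top,\qquad\zeta=\frac1{2TN}=e^{-O(\Lambda)},$$
and let $m$ be the stationary distribution of $K$. All entries of $K$ and $m$ are at least $\zeta$.

Under $\mathbb Q$, the state $Y_0$ has the same law as under $\mathbb P$, and the chain moves by $K$. The times $t\ge1$ have independent heights with $\mathbb Q(\text{height}\ge j)=2^{-j}$. The walk stops at the first time $\tau\geq1$ of height at least $J$, whose height we record as $J$. Given $\tau=T$, the heights have the same law as under $\mathbb P$. Hence
$$\frac{d\mathbb P}{d\mathbb Q}\le\Big(1-\frac1{2T}\Big)^{-T}\frac1{2^{-J}(1-2^{-J})^{T-1}}\le16T.\tag{2}$$

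Let $q_j=1-2^{-j}$, with the convention $0^0=1$. A *$j$-bridge* from $x$ to $y$ is a random path $(y_0,\dots,y_t)$, with $t\ge1$, $y_0=x$ and $y_t=y$, whose probability is proportional to
$$q_j^{\,t-1}\prod_{i=1}^tK(y_{i-1},y_i).\tag{3}$$
Its *interior* is $y_1,\dots,y_{t-1}$. The $\mathbb Q$-probability of a walk with heights is a product over times, and an interior time has height below $j$ with total weight $q_j$. So under $\mathbb Q$, given $\mathcal F_k$ with $k\ge1$, the gaps are independent bridges of their respective levels.

Fix $v\in\Omega$. A *$v$-avoiding bridge* is a bridge conditioned on its interior avoiding $v$. Its endpoints may equal $v$. For such a bridge, define the *avoidance function* and the *density* by
$$\alpha(u)=\Pr[\text{the interior avoids }u],\qquad\rho(u)=\frac{\mathbb E[\text{number of interior visits to }u]}{m(u)}.$$
For $u\ne v$, run $K$ from $u$, let $\sigma\ge1$ be the first time in $\{u,v\}$, and put
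$$\theta_j(u)=\mathbb E_u[q_j^\sigma;\,Y_\sigma=u],\qquad c_j(u)=m(u)(1-\theta_j(u)).$$
By (3), a $v$-avoiding $j$-bridge makes exactly $i\ge1$ interior visits to $u$ with probability proportional to $\theta_j(u)^{i-1}$. Therefore
$$1-\alpha(u)=c_j(u)\rho(u).\tag{4}$$
The factor $c_j(u)$ does not depend on the endpoints. It is nonincreasing in $j$ and lies in $[2^{-J}\zeta,1]$ for $j\le J$.

**Energy of a Bridge.** For $f:\Omega\to\mathbb C$, put $\|f\|_m^2=\sum_ym(y)|f(y)|^2$ and
$$\mathcal E_\ell(f)=\frac12\sum_{y,y'}m(y)K^\ell(y,y')|f(y)-f(y')|^2,\qquad\mathcal D_j(f)=2^{-j}\|f\|_m^2+\sum_{i=0}^J2^{-i}\mathcal E_{2^i}(f).$$
For real $f$, stationarity gives $\mathcal E_\ell(f)=\sum_ym(y)f(y)(f-K^\ell f)(y)$. Reversibility is not needed.

**Lemma 2.** *For $0\le j\le J$, every $j$-bridge, $v$-avoiding or not, has expected length $O(2^j\Lambda)$. The density of a $v$-avoiding $j$-bridge satisfies $\mathcal D_j(\sqrt\rho)=O(\Lambda^2)$.*

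*Proof.* Run $K$ forever from the initial state of the bridge, and take an independent geometric time $\tau\ge1$ of mean $2^j$. The bridge is $(Y_0,\dots,Y_\tau)$ conditioned on an event $\mathcal A$. A single step to the final state realizes $\mathcal A$, so $\Pr[\mathcal A]\ge2^{-j}\zeta$. By Jensen's inequality,
$$\mathbb Ee^U\le2\quad\Longrightarrow\quad\mathbb E[U\mid\mathcal A]\le\ln(2/\Pr[\mathcal A])=O(\Lambda).\tag{5}$$
Taking $U=2^{-j-1}\tau$ gives the length bound. It follows that $\|\sqrt\rho\|_m^2=O(2^j\Lambda)$ and $\max\rho\le e^{O(\Lambda)}$.

For the other terms we use the test-function argument of Donsker and Varadhan [6]. Put $g=\max\{1,\sqrt\rho\}$ and fix $\ell\ge1$. For each residue $r$ modulo $\ell$, the variable
$$U_r=\sum_{0<t<\tau,\ t\equiv r}\ln\frac{g(Y_{t+\ell})}{(K^\ell g)(Y_t)}$$
satisfies $\mathbb Ee^{U_r}=1$. Replacing $Y_{t+\ell}$ by $Y_t$ in every numerator raises $U_r$ by at most $\ln\max g=O(\Lambda)$, because the difference telescopes. Apply (5), sum over $r$, and use $\ln x\ge1-1/x$. This gives
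$$O(\ell\Lambda)\ \ge\ \sum_ym\rho\ln\frac g{K^\ell g}\ \ge\ \sum_ym\,\frac\rho g\,(g-K^\ell g)\ \ge\ \mathcal E_\ell(g).$$
For the last inequality, note that $\rho/g=g$ wherever $\rho\ge1$. Elsewhere $g=1$, so $\rho/g\le g$ and $g-K^\ell g\le0$.

Since $0\le g-\sqrt\rho\le1$, we get $\mathcal E_\ell(\sqrt\rho)\le2\mathcal E_\ell(g)+1=O(\ell\Lambda)$. Now sum over $\ell=2^i$ and use $J=O(\Lambda)$. ∎

**Lemma 3.** *If $0\le j<J$, $f(v)=0$ and $u\ne v$, then $c_j(u)|f(u)|^2\le O(\Lambda)\,\mathcal D_j(f)$.*

*Proof.* Put $L=2^j$. Since $1-q_j^\sigma\le\min\{\sigma,L\}/L$, we have
$$Lc_j(u)\le m(u)\,\mathbb E_u\min\{\sigma,L\}+Lm(u)\Pr\nolimits_u[Y_\sigma=v,\ \sigma\le L].$$
Run $K$ from its stationary law. Decomposing by the last visit to $u$ shows that the first term is at most the probability that $u\in\{Y_0,\dots,Y_{L-1}\}$. The second term is the expected number of *crossings*. These are intervals $[t,t']$ with $t<L$, $t'\le t+L$, $Y_t=u$, $Y_{t'}=v$, and no visit to $\{u,v\}$ in between. Crossings are disjoint and lie in $[0,2L]$. Hence
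$$Lc_j(u)|f(u)|^2\le\mathbb E\max_{t<L}|f(Y_t)|^2+\mathbb E\sum_{\text{crossings}}|f(Y_{t'})-f(Y_t)|^2.$$

Let $\Xi$ be the sum of the squared increments of $f(Y)$ over all dyadic subintervals of $[0,2L]$. Every integer subinterval is a union of $O(J)$ nonoverlapping dyadic ones, and disjoint intervals use different dyadic ones. By Cauchy–Schwarz, the right side above is at most $2\|f\|_m^2+O(J)\,\mathbb E\Xi$. Finally, $\|f\|_m^2\le L\mathcal D_j(f)$ and
$$\mathbb E\Xi=\sum_{i\le j+1}\frac{2L}{2^i}\cdot2\mathcal E_{2^i}(f)\le4L\,\mathcal D_j(f).\qquad∎$$

**Range of Several Bridges.** The next lemma is the key estimate. A product of $s$ avoidance functions has squared norm $\tilde O(s)$ in one fixed Hilbert space, however long the bridges are.

**Lemma 4.** *For every $v\in\Omega$ there is a matrix $\Sigma_v\succeq0$, with diagonal entries $O(\Lambda^2)$, that has the following property. Let $0\le j<J$ and $s\ge1$. Let $\alpha_1,\alpha_2,\dots$ be the avoidance functions of at most $s$ bridges, each $v$-avoiding and of level $j$ or $j+1$. If $F:\Omega\to[0,1]$ equals $\prod_l\alpha_l$ at all but at most $s$ states, then*
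$$\langle a,F\rangle^2\le O(s\Lambda^4)\,a^\top\Sigma_va\qquad\text{for all }a\in\mathbb R^\Omega.$$

*Proof.* Fix $j$. Restrict the positive definite form $\mathcal D_j$ to functions vanishing at $v$, and let $\Gamma$ be the inverse of its matrix. Then $\langle a,f\rangle^2\le(a^\top\Gamma a)\,\mathcal D_j(f)$ for real such $f$ and for $a$ indexed by $\Omega\setminus\{v\}$. By Lemma 3,
$$\Gamma(u,u)=\max_f\frac{f(u)^2}{\mathcal D_j(f)}\le\frac{O(\Lambda)}{c_j(u)}.$$

The factor $c_j(u)$ in (4) may vary irregularly with $u$. We handle it by treating it as a complex parameter. Round $c_j(u)$ and $c_{j+1}(u)$ down to integer powers $\bar c_0\ge\bar c_1$ of $3/2$. The rounded values split $\Omega\setminus\{v\}$ into $O(\Lambda^2)$ classes. Fix a class $Q$, and for $u\in Q$ write
$$c_{j+i}(u)=(1+z_i(u))\,\bar c_i,\qquad 0\le z_i(u)<1/2\qquad(i=0,1).$$

Let bridge $l$ have level $j+i(l)$ and density $\rho_l$. On all of $\Omega$, define
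$$g_l=\min\Big\{1,\sqrt{\bar c_{i(l)}\rho_l}\Big\},\qquad f_z=1-\prod_l\big(1-(1+z_{i(l)})g_l^2\big)\qquad(z=(z_0,z_1)\in\mathbb C^2).$$
Then $f_z(v)=0$. For $u\in Q$, equation (4) shows that $\bar c_{i(l)}\rho_l(u)\le1$ and that
$$f_{z(u)}(u)=1-\prod_l\alpha_l(u).$$
Lemma 2 and $\mathcal D_j\le2\mathcal D_{j+1}$ give $\mathcal D_j(g_l)=O(\bar c_0\Lambda^2)$.

Suppose $|z_0|=|z_1|=3/4$. For $x_l\in[0,1]$ we have $|1-(1+z_{i(l)})x_l^2|\le1-x_l^2/4$. So the polynomial $\Pi(x)=\prod_l(1-(1+z_{i(l)})x_l^2)$ satisfies, on the unit cube,
$$\sum_l|\partial_l\Pi|^2\le64\sum_l\frac{x_l^2}4\prod_{l'\ne l}\Big(1-\frac{x_{l'}^2}4\Big)\le64,$$
because the last sum is the probability of exactly one success in independent trials. Thus $1-\Pi$ is 8-Lipschitz and vanishes at $0$. It follows that
$$\mathcal D_j(f_z)\le64\sum_l\mathcal D_j(g_l)=O(s\bar c_0\Lambda^2).$$

Expand $f_z=\sum_{\mu\in\mathbb N^2}(4z/3)^\mu f^{(\mu)}$. The coefficients $f^{(\mu)}$ are real functions vanishing at $v$. Parseval's identity on the torus $|z_0|=|z_1|=3/4$ gives $\sum_\mu\mathcal D_j(f^{(\mu)})=O(s\bar c_0\Lambda^2)$.

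Put $a^{(\mu)}(u)=\mathbf 1_Q(u)\,a(u)\,(4z(u)/3)^\mu$. By Cauchy–Schwarz,
$$\Big(\sum_{u\in Q}a(u)\Big(1-\prod_l\alpha_l(u)\Big)\Big)^2=\Big(\sum_\mu\langle a^{(\mu)},f^{(\mu)}\rangle\Big)^2\le O(s\Lambda^2)\,a^\top\Gamma_{j,Q}\,a.\tag{6}$$
Here $\Gamma_{j,Q}\succeq0$ is the matrix of the form $\bar c_0\sum_\mu(a^{(\mu)})^\top\Gamma a^{(\mu)}$. It is supported on $Q\times Q$, where
$$\Gamma_{j,Q}(u,u')=\bar c_0\,\Gamma(u,u')\prod_{i=0,1}\Big(1-\frac{16}9z_i(u)z_i(u')\Big)^{-1}.$$
It does not depend on the bridges, and its diagonal entries are $O(\Lambda)$.

Set $\Sigma_v=I+\mathbf 1\mathbf 1^\top+\sum_j\sum_Q\Gamma_{j,Q}$. Each state is in at most one class for each $j$, so the diagonal entries are $O(\Lambda^2)$. We can write
$$F=\mathbf 1-\sum_Q\mathbf 1_Q\Big(1-\prod_l\alpha_l\Big)+e,\qquad |e|^2\le s.$$
Apply (6) and Cauchy–Schwarz over these $O(\Lambda^2)$ terms. ∎

**Range Set of Pairs.** We now bound the increments
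$$\Delta_k=\mathbb E_{\mathbb Q}[X\mid\mathcal F_k]-\mathbb E_{\mathbb Q}[X\mid\mathcal F_{k-1}].$$
For step $k\ge2$, let $j_k$ be its stage, let $s_k$ be the number of gaps before it, and let $I_k$ be the set of interior times of the gap it processes. For $k=1$, put $j_1=J-1$, $s_1=1$ and $I_1=\{0,\dots,\tau\}$. The numbers $s_k$ and $j_k$ are $\mathcal F_{k-1}$-measurable.

Let $\mathcal B_k(v)$ be the event that $v$ is visited, and is visited only at times in $I_k$. Put
$$w_k(v)=\mathbb Q(\mathcal B_k(v)\mid\mathcal F_{k-1})+\mathbb Q(\mathcal B_k(v)\mid\mathcal F_k).$$
On idle steps, $\Delta_k$ and $w_k$ are zero. For a matrix $A\in\mathbb R^{\Omega\times\Omega}$, let $a_v$ be column $v$ of $A+A^\top$.

**Lemma 5.** *For every step, every outcome and every $A$,*
$$\langle A,\Delta_k\rangle^2\le O(\Lambda^5)\,s_k2^{j_k}\sum_vw_k(v)\,a_v^\top\Sigma_va_v.\tag{7}$$

*Proof.* For $u\ne v$, let $F(u,v)$ indicate that $\mathcal B_k(v)$ holds and that every visit to $u$ lies in $I_k$ and follows the first visit to $v$. Put $F(v,v)=\frac12\mathbf 1_{\mathcal B_k(v)}$. Splitting according to which of $u,v$ is visited first gives
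$$X(u,v)=\mathbf 1[\text{no visit to }u\text{ or }v\text{ outside }I_k]-F(u,v)-F(v,u).$$
The first term has the same conditional mean given $\mathcal F_{k-1}$ and given $\mathcal F_k$, because the gaps are independent under $\mathbb Q$. It therefore does not contribute to $\Delta_k$.

Let $\mathcal F$ be $\mathcal F_{k-1}$ or $\mathcal F_k$. We claim that
$$\Big|\sum_ua_v(u)\,\mathbb E_{\mathbb Q}[F(u,v)\mid\mathcal F]\Big|\le O(\Lambda^2\sqrt{s_k})\;\mathbb Q(\mathcal B_k(v)\mid\mathcal F)\,(a_v^\top\Sigma_va_v)^{1/2}.\tag{8}$$
The case of the trivial field $\mathcal F_0$ follows from that of $\mathcal F_1$ by averaging, so assume that $\mathcal F$ includes step 1.

Condition further on $\mathcal B_k(v)$, and on which gap or listed state holds the first visit to $v$. The gaps remain independent. Those outside $I_k$, and those before the first visit, become $v$-avoiding bridges. If the first visit is interior to a gap, then (3) factorizes at that visit. The part of the gap up to the visit is then a $v$-avoiding bridge of the same level, ending at $v$.

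Consequently, when $u$ is neither $v$ nor a listed state, the conditional mean of $F(u,v)$ is a product of at most $s_k+1$ avoidance functions, of levels $j_k$ or $j_k+1$. At most $s_k+3$ states $u$ are excluded. Lemma 4 applies, and averaging over the position of the first visit proves (8).

Summing (8) over $v$ and over the two fields gives
$$|\langle A,\Delta_k\rangle|\le O(\Lambda^2\sqrt{s_k})\sum_vw_k(v)(a_v^\top\Sigma_va_v)^{1/2}.$$
At most $|I_k|$ of the events $\mathcal B_k(v)$ occur, and under either field $I_k$ is covered by at most two bridges of level at most $j_k+1$. So $\sum_vw_k(v)=O(2^{j_k}\Lambda)$ by Lemma 2. Cauchy–Schwarz now gives (7). ∎

Let $\Sigma$ be the matrix, on the space containing $Z=(X,\chi)$, of the quadratic form
$$(A,x)\longmapsto|A|^2+|x|^2+\sum_va_v^\top\Sigma_va_v.$$
Then $\Sigma\succeq I$, its dimension is $e^{O(\Lambda)}$, and its diagonal entries are $O(\Lambda^2)$.

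**Lemma 6.** *There is a variable $U$, tame under $\mathbb P$, such that $[Z]\preceq TU\Sigma$.*

*Proof.* We first bound the weights in (7). Let $\nu_j$ be the largest number of $j$-pieces inside one $(j+1)$-piece. Under $\mathbb Q$, a time of height at least $j$ has height exactly $j$ with probability $1/2$. A union bound over starting times gives $\mathbb Q(\nu_j>x)\le2^{-x}\,\mathbb E_{\mathbb Q}\tau=2^{J-x}$ for integers $x\geq0$. So $\nu_j$ is tame.

In stage $j$, the event $\mathcal B_k(v)$ can occur only while the $(j+1)$-piece containing the first visit to $v$ is being processed. Hence $\sum_k\mathbf 1_{\mathcal B_k(v)}\le1+\sum_j\nu_j$. By (T2), $\sum_kw_k(v)$ is tame under $\mathbb Q$. By (2), it is tame under $\mathbb P$.

From now on we work under $\mathbb P$. We have $s_k2^{j_k}\le T\kappa$, where $\kappa=\max_{j<J}2^jn_j/T$. The variable $n_j-1$ is binomial with mean at most $T2^{-j}$, and $2^j\le2T$. Thus $\mathbb E\exp(2^jn_j/(2T))\le e^2$, and $\kappa$ is tame.

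Put $\beta_k=\mathbb E_{\mathbb P}[\Delta_k\mid\mathcal F_{k-1}]$ and decompose
$$X=\mathbb E_{\mathbb Q}X+X'+X'',\qquad X'=\sum_k(\Delta_k-\beta_k),\qquad X''=\sum_k\beta_k.$$
Padding vectors with zeros, we have $[Z]\preceq3([X']+[X'']+[\chi])$. We bound the three terms in turn.

*The martingale part.* If index $i$ belongs to step $k=k(i)$, then
$$\nabla_iX'=\mathbb E[\Delta_k\mid\mathcal G_i]-\mathbb E[\Delta_k\mid\mathcal G_{i-1}].$$
Jensen's inequality and (7) give
$$[X']\preceq O(\Lambda^5)\,T\kappa\,\max_v\sum_i\Big(\mathbb E[w_{k(i)}(v)\mid\mathcal G_i]+\mathbb E[w_{k(i)}(v)\mid\mathcal G_{i-1}]\Big)\,\Sigma.$$
Since $\sum_iw_{k(i)}(v)=(b+1)\sum_kw_k(v)$, the maximum is tame by (T2) and (T1).

*The drift.* Let $\pi_k$ and $\pi'_k$ be the conditional laws of the outcome $o$ of step $k$ under $\mathbb P$ and $\mathbb Q$. Put $\psi_k=\sum_o(\sqrt{\pi_k(o)}-\sqrt{\pi'_k(o)})^2$. Since $\Delta_k$ has mean zero under $\pi'_k$, we have $\beta_k=\sum_o(\pi_k(o)-\pi'_k(o))\Delta_k(o)$. Cauchy–Schwarz, over $o$ and then over $k$, gives
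$$\langle A,X''\rangle^2\le2\Big(\sum_k\psi_k\Big)\sum_k\sum_o(\pi_k(o)+\pi'_k(o))\langle A,\Delta_k(o)\rangle^2.$$
Insert (7) and use $\mathbb E_{\mathbb Q}[w_k(v)\mid\mathcal F_{k-1}]\le2w_k(v)$. We obtain
$$X''X''^\top\preceq O(\Lambda^5)\,T\kappa\Big(\sum_k\psi_k\Big)\max_v\sum_k\Big(\mathbb E_{\mathbb P}[w_k(v)\mid\mathcal F_{k-1}]+2w_k(v)\Big)\,\Sigma.$$
The maximum is again tame.

The mean of $\sqrt{\pi'_k/\pi_k}$ under $\pi_k$ is $1-\psi_k/2\le e^{-\psi_k/2}$. So the product $\prod_ke^{\psi_k/2}\sqrt{\pi'_k/\pi_k}$, evaluated at the actual outcomes, has mean at most 1. By (2), $\prod_k\pi'_k/\pi_k\ge1/(16T)$. Hence $\mathbb E\exp(\frac12\sum_k\psi_k)\le4\sqrt T$, and $\sum_k\psi_k$ is tame.

We have shown that $|\Sigma^{-1/2}X''|^2/T$ is tame. By (T3), so is
$$U''=\frac1T\sum_i|\Sigma^{-1/2}\nabla_iX''|^2,$$
and $[X'']\preceq TU''\Sigma$.

*The buckets.* A path meets at most $T+1$ buckets, so $|\Sigma^{-1/2}\chi|^2\le|\chi|^2\le\sum_B\chi(B)\le T+1$. The same use of (T3) bounds $[\chi]$. ∎

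By Lemma 6 and (T1), there is an absolute constant $C_0$ such that the matrix $\Sigma^*=T\Lambda^{C_0}\Sigma$ satisfies
$$\mathbb P\big([Z]\preceq\Sigma^*\big)\ge1-e^{-\Lambda}.\tag{9}$$

**Sample Size Guarantee.** We can now prove the main result.

**Theorem 1.** *There are absolute constants $C$ and $C'$ with the following property. For every network, all $T,R\ge1$ and every $\delta\in(0,1)$, each path produced by Algorithm 1 has exactly the law of Definition 1, and with probability at least $1-\delta$,*
$$\max_{u,v\in V}\big|\,|P_{u,v}|-R\,S(u,v)\big|\le\sqrt T\,\ln^C\frac{8RT}\delta.$$
*In particular, for $\varepsilon\in(0,1)$, Problem 1 is solved with*
$$R=\Big\lceil\frac{\sqrt T}\varepsilon\,\ln^{C'}\frac{8T}{\varepsilon\delta}\Big\rceil .$$

*Proof.* Apply Lemma 1 to the $nb$ signs of Section 3.1, with $\omega$ the list of remainders. Take $\ell=O(\Lambda)$ such that $nb2^{-\ell}\le e^{-\Lambda}$. Since $\sum_id_id_i^\top\preceq[Z]$, inequality (9) allows $\eta=e^{-\Lambda}$. Every copy has the correct law, and hence so does every output path.

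Together with (1), Lemma 1 shows that, except with probability $3Re^{-\Lambda}$,
$$\sum_{r=1}^R\big(Z^{(r)}-\mathbb E_{\mathbb P}Z\big)=\Phi_R-\Phi_0.$$
The vectors $\Phi_0$ and $\Phi_R$ have $e^{O(\Lambda)}$ centered Gaussian coordinates, each of variance at most $T\Lambda^{O(1)}$. Except with probability $e^{-\Lambda}$, every coordinate of the sum is therefore at most $\sqrt T\Lambda^{O(1)}$ in absolute value.

For heavy $u$ and $v$, the bound follows from the identity
$$\mathbf 1[u,v\in p]=1-X(u,u)-X(v,v)+X(u,v).$$

Now consider a bucket $B$. Given the reduced walks, the number of paths that meet $B$ is a sum of independent indicators with mean
$$\sum_r\chi^{(r)}(B)\le2+\sqrt T\Lambda^{O(1)}.$$
By the Chernoff bound, all these numbers are at most $\sqrt T\Lambda^{O(1)}$, except with probability $e^{-\Lambda}$. If $u$ or $v$ is light, this bounds $|P_{u,v}|$, while $RS(u,v)\le1$.

The total failure probability is at most $(3R+2)e^{-\Lambda}<\delta$. For the last assertion, put $\lambda=\ln(8T/(\varepsilon\delta))>2$. The stated $R$ gives $\Lambda\le(C'+2)\lambda$, so $\Lambda^C\le\lambda^{C'}$ once $C'$ is large enough. ∎

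### 3.3 Complexity Analysis

We count real arithmetic operations, including square roots, exponentials, and uniform and Gaussian draws. Algorithm 1 uses a number of these that is polynomial in $|V|$, $T$, $R$ and $\log(1/\delta)$.

The values $S(v,v)$ and the matrix $K_0$ come from powers of submatrices of the transition matrix. The matrix $\Sigma^*$ is given by the formulas above. It requires only powers and inverses of matrices of order at most $N$.

To run the exposure, we need the probability of a transcript, both alone and jointly with the event that $p$ avoids a given vertex set. A transcript can be checked in one scan of the walk, because a gap of level $j$ ends at the first later time of height at least $j$. These probabilities therefore follow from a dynamic program over the time, the current vertex, the reduced state and the position in the list.

Their ratios give the laws $\pi_k$ and the coordinates of $\mathbb E_{\mathbb P}[Z\mid\mathcal F_k]$ for buckets and heavy pairs. The other coordinates of $X$ are obtained in the same way, by forbidding reduced states. Averaging over the outcomes that meet the current dyadic interval gives the vectors $d_i$. The same dynamic program samples $p$ given $Y$.

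The output is an ordinary Panther index of $R(T+1)$ vertices, and queries are answered as in [17]. Table 1 compares the sample sizes.

**Table 1.** Number of paths for error $\varepsilon$ at constant confidence.

| Method | Paths |
|---|---|
| Independent sampling [17] | $O(\varepsilon^{-2}\log T)$ |
| Halving with the Beck–Fiala theorem [3] | $O(T^2/\varepsilon)$ |
| Halving with the bound of Guo, Fang and Lu [8] | $O(T/\varepsilon)$ |
| Theorem 1 | $(\sqrt T/\varepsilon)\log^{O(1)}(T/\varepsilon)$ |
| Lower bound, Theorem 2 | $\Omega(\min\{\varepsilon^{-2},\sqrt T/\varepsilon\})$ |

The gain is asymptotic and concerns the size of the index. Building the index is much slower than independent sampling, and we have not optimized the logarithms or run experiments. Theorem 1 improves on $O(T/\varepsilon)$ once $T$ exceeds a fixed power of $\log(1/\varepsilon)$. For bounded $T$, the halving bound is smaller by logarithmic factors.

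## 4. Lower Bound

No choice of paths can do substantially better, even if the paths are weighted and only distinct vertices are compared.

**Theorem 2.** *For every $T\ge1$ and $0<\varepsilon\le1/120$, there is an unweighted undirected network with the following property. If $T$-step paths $p^{(1)},\dots,p^{(R)}$ and weights $\omega_r\ge0$ satisfy*
$$\Big|\sum_r\omega_r\mathbf 1[u,v\in p^{(r)}]-S(u,v)\Big|\le\varepsilon\qquad\text{for all }u\ne v,$$
*then $R\ge\min\{(60\varepsilon)^{-2},\ \sqrt T/(60\varepsilon)\}$.*

*Proof.* Take $h=\max\{1,\lfloor1/(60\varepsilon\sqrt T)\rfloor\}$ disjoint cliques, each on $4T+1$ vertices. Each step of a walk reaches a new vertex with probability at least $3/4$. So the number $D$ of distinct vertices on the walk has mean at least $1+3T/4$. By symmetry and convexity, two distinct vertices of one clique have similarity
$$\beta=\frac{\mathbb E[D(D-1)]}{h(4T+1)\,4T}\ge\frac{(3/16)^2}h\ge\frac1{30h}\ge2\varepsilon.$$

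Fix a clique, and suppose that it contains $R'$ of the paths. Let $x_r$ be their vertex indicator vectors, and put $M=\sum_r\omega_rx_rx_r^\top$. A path through $u$ contains at most $T$ other vertices, so
$$TM(u,u)\ge\sum_{v\ne u}M(u,v)\ge4T\cdot\frac\beta2.$$
Thus $M-\beta\mathbf 1\mathbf 1^\top$ has diagonal entries at least $\beta$, and its other entries are at most $\varepsilon$ in absolute value. Its rank is at most $R'+1$.

Rescale this matrix symmetrically to have unit diagonal. Its off-diagonal entries are then at most $30h\varepsilon$ in absolute value. The rank of a symmetric matrix is at least its squared trace divided by its squared Frobenius norm (see [2]). Therefore
$$R'+1\ge\frac{4T+1}{1+3600\,Th^2\varepsilon^2}.$$

If $60\varepsilon\sqrt T\le1$, the denominator is at most 2. Then every clique contains at least $2T$ paths, and $R\ge2Th\ge\sqrt T/(60\varepsilon)$.

Otherwise $h=1$ and the denominator is at most $7200T\varepsilon^2$. Then $R\ge2(60\varepsilon)^{-2}-1\ge(60\varepsilon)^{-2}$. ∎

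## 5. Related Work

Path similarity and its sample bound are due to Zhang et al. [17], with an extended treatment in [18]. Their proof adapts the VC-dimension analysis of betweenness sampling by Riondato and Kornaropoulos [15]. Qiu et al. [13] bound the error of co-occurrence matrices estimated from one long trajectory, at the Monte Carlo rate.

Dependent walks have been used to improve other estimators. Repelling random walks [14] keep the law of each walk and reduce the variance of estimates of graph kernels and PageRank. Rotor walks and related routers [9, 16] approximate hitting probabilities and occupation counts with error inversely proportional to the number of walks, up to logarithms and constants that depend on the chain. We know of no earlier bound below $T/\varepsilon$, uniform over networks, for the probability that two vertices lie on one walk, apart from the Monte Carlo bound itself.

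The passage from discrepancy to small $\varepsilon$-approximations is classical [12]. So is the use of Hilbert-space factorizations to bound discrepancy [11]. Lemma 1 is an adaptation of known ideas. Maurey observed that a martingale with bounded quadratic variation is an average of two Gaussian vectors [7, Proposition 8]. Liu, Sah and Sawhney [10] made signed sums telescope with a Gaussian-preserving walk, and Aden-Ali [1] used a Metropolis rule for that walk.

Our exposure is modeled on Lévy's construction of Brownian motion. Lemma 2 follows Donsker and Varadhan [6], and Lemma 3 uses Rademacher–Menshov dyadic chaining. The new ingredients are the product estimate of Lemma 4 and the resulting bound on the quadratic variation of pair indicators in Lemmas 5 and 6.

## 6. Conclusion

We have shown that the number of paths needed to approximate all path similarities is, in the worst case,
$$\tilde\Theta\big(\min\{\varepsilon^{-2},\ \sqrt T/\varepsilon\}\big).$$
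Independent sampling attains the first term. A polynomial-time coupling of exact random walks attains the second, on every directed or undirected network. It remains open whether the logarithmic factors can be removed, and whether an index of this size can be built as quickly as Panther builds its own.
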